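# Federated Learning with Slightly Mixed Data: The Optimal Communication Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, clients with different data train one model while contacting a server rarely and irregularly. Experiments show that training improves sharply once a small fraction $\mu$ of every client's data comes from the global distribution. Yet such mixing changes the usual heterogeneity measures only by a factor $1-\mu$. We determine what the *mixing rate* $\mu$ is worth for smooth strongly convex objectives. We give a method that, under arbitrary communication patterns with bounded gaps, reaches relative error $\varepsilon$ with $O(\mu^{-1}\log(1/\varepsilon))$ messages per client. This count does not depend on the condition number $\kappa$, the dimension, the number of clients, or the heterogeneity of the remaining data. The method keeps the statistical error of minibatch SGD even if clients stay silent for about $\mu T/\log T$ of the $T$ rounds at a time. We also prove a matching lower bound for all randomized protocols with messages of polynomial length. When each local objective contains a $\mu$ fraction of the global one, the communication complexity is $\Theta(\min\{\sqrt\kappa,1/\mu\}\log(1/\varepsilon))$.

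## 1. Introduction

Federated learning trains a model on data that remain with $N$ clients. A server coordinates the solution of

$$\min_{x\in\mathbb R^d} f(x),\qquad f=\operatorname{avg}_i f^{(i)},\qquad f^{(i)}(x)=\mathbb E_\theta F^{(i)}(x,\theta). \tag{1}$$

Avdyukhin & Kasiviswanathan (2021) studied local SGD for (1) when clients communicate at arbitrary times, at least once in every $\Delta$ rounds. For strongly convex $f$ and bounded gradients, they showed that $T$ rounds give the $O(1/(NT))$ error of minibatch SGD if $\Delta=O(\sqrt{T/N})$.

Their experiments left a puzzle. Each client held one class, except that a fraction $\mu$ of its data, the *mixing rate*, came from random classes. At $\mu=0$, infrequent communication hurt. At $\mu=1/10$, it was already the better use of a communication budget. Their paper closes by observing that gradient dissimilarity cannot account for this. The same objection applies to Hessian dissimilarity, since mixing only multiplies $f^{(i)}-f$ by $1-\mu$. Three questions arise.

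(i) What useful property does a small $\mu$ create?

(ii) How much communication does that property save?

(iii) Can any method save more?

### 1.1. Our Model and Results

We use their communication model. In each round, each client may compute one stochastic gradient, and an arbitrary set of clients exchanges messages with the server. Every client communicates at least once in any $\Delta$ consecutive rounds. We allow a sample to be used for two gradient evaluations.

Suppose that the clients share a convex loss and that their distributions satisfy

$$\mathcal D_i=(1-\mu)\mathcal P_i+\mu\mathcal D,\qquad \mathcal D=\operatorname{avg}_i\mathcal D_i, \tag{2}$$

with arbitrary distributions $\mathcal P_i$. Equivalently, the density ratio $d\mathcal D/d\mathcal D_i$ is at most $1/\mu$. Clients know neither this ratio nor which samples came from $\mathcal D$. Under (2), $f^{(i)}-\mu f$ is $1-\mu$ times the risk on $\mathcal P_i$, so it is convex. This is our answer to (i).

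**Definition 1 (Mixing rate).** The objectives have mixing rate $\mu\in(0,1]$ if $f^{(i)}-\mu f$ is convex for every $i$.

Let the losses be convex and $L$-smooth, let $f$ be $\lambda$-strongly convex with minimizer $x^\star$, and put $\kappa=L/\lambda$. We measure the initial error by

$$G_0=\langle\nabla f(x_0),x_0-x^\star\rangle,$$

which lies between $f(x_0)-f(x^\star)$ and $L\|x_0-x^\star\|^2$.

For (ii), we show (Theorem 2.2) that once $\mu T\gtrsim\Delta+\kappa\log(2\kappa/\mu)$, our algorithm satisfies

$$\mathbb E f(\hat x)-f(x^\star)=O\left(G_0\exp\Big(-\frac{c\,\mu T}{\Delta+\kappa\log(2\kappa/\mu)}\Big)+\frac{\sigma^2}{\lambda NT}\right).$$

Here $\sigma^2$ is the gradient variance at $x^\star$ and $c>0$ is an absolute constant. Thus ill-conditioning costs local computation but no communication.

For (iii), call one simultaneous communication of all clients an *exchange*. We show (Theorem 3.1) that every protocol needs $\Omega(\min\{\sqrt\kappa,1/\mu\}\log(1/\varepsilon))$ exchanges to reach error $\varepsilon G_0$. So mixing helps exactly when $\mu\gg\kappa^{-1/2}$, and the rate $1/\mu$ cannot be accelerated. For quadratics, by contrast, $1/\sqrt\mu$ is attainable.

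**Table 1.** Comparison, up to constants and for large $T$. Here $\Lambda=\ln(e+\lambda NTG_0/\sigma^2)$. The first row suppresses problem parameters, and the third suppresses them inside the logarithm.

| Method | Assumption on the clients | Exchanges for error $\varepsilon G_0$ | $\Delta$ allowed for error $\sigma^2/(\lambda NT)$ |
|---|---|---|---|
| Local SGD (Avdyukhin & Kasiviswanathan, 2021) | bounded gradients | $\mathrm{poly}(1/\varepsilon)$ | $\sqrt{T/N}$ |
| Accelerated minibatch SGD (Woodworth et al., 2020) | none | $\sqrt\kappa\log\frac1\varepsilon$ | $T/(\sqrt\kappa\Lambda)$ |
| Sliding (Kovalev et al., 2022) | Hessians within $\delta$ | $\sqrt{\delta/\lambda}\log\frac1\varepsilon$ | – |
| Bregman steps on one fixed client (see Hendrikx et al., 2020) | mixing | $\frac N\mu\log\frac1\varepsilon$ | – |
| **Theorem 2.2** | mixing | $\frac1\mu\log\frac1\varepsilon$ | $\mu T/\Lambda$ |
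| **Theorem 3.1** (limit for every method) | mixing | $\min\{\sqrt\kappa,\frac1\mu\}\log\frac1\varepsilon$ | $\max\{\kappa^{-1/2},\mu\}T/\Lambda$ |

### 1.2. Related Work

**Sharing and Shuffling Data.** Zhao et al. (2018) reported large gains from a little shared data. Li et al. (2024) analyzed Federated Averaging in model (2), which is the closest earlier treatment of our question. Their bounds improve through the factor $1-\mu$ in the dissimilarity and through an interpolated smoothness constant, so they change little when $\mu$ is small.

**Similar Client Objectives.** If the local Hessians are within $\delta$ of the global one, then $\tilde O(\sqrt{\delta/\lambda})$ exchanges suffice (Kovalev et al., 2022). Recent analyses of local SGD and SCAFFOLD also use this parameter (Patel et al., 2026; Tovmasyan et al., 2026). After mixing with a small $\mu$, $\delta$ can still be of order $L$. For identically distributed data, Lee et al. (2017) obtain logarithmically many exchanges when each client has at least about $\kappa$ samples. Their approach would apply here if clients could recognize the samples from $\mathcal D$.

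**Preconditioning with a Local Objective.** Our outer step is a Bregman gradient step (Bauschke et al., 2017; Lu et al., 2018) whose mirror map is a client's objective, as in Shamir et al. (2014) and Hendrikx et al. (2020). Their linear rates use two-sided comparisons of Hessians. Under mixing, the resulting relative condition number can be of order $N/\mu$. We remove the factor $N$ by changing the preconditioning client at random times, a device similar to that of loopless SVRG (Kovalev et al., 2020). Our inner loop is SARAH (Nguyen et al., 2017), which Murata & Suzuki (2021) also run on a selected client. Geometrically growing batches appear in Frostig et al. (2015).

**Lower Bounds.** Arjevani & Shamir (2015) proved the $\sqrt\kappa$ bound, for algorithms obeying a span condition, by splitting a quadratic chain between two machines. Dragomir et al. (2022) ruled out acceleration for Bregman first-order oracle methods. Neither result gives the $1/\mu$ bound. Quadratics are too easy for it, and our clients know their objectives completely. We combine the split chain with round elimination (Miltersen et al., 1998; Sen & Venkatesh, 2008).

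**Preliminaries.** Write $D_\phi(y,x)=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle$ and

$$\mathcal E(x)=f(x)-f(x^\star),\qquad \Psi(x)=D_f(x^\star,x),\qquad \phi_i=f^{(i)}+\tfrac\lambda2\|\cdot\|^2.$$

Then $\langle\nabla f(x),x-x^\star\rangle=\mathcal E(x)+\Psi(x)$. Appendix A lists the standard facts we use.

## 2. Our Algorithm

Algorithm LeaderSGD runs in stages. In each stage, all clients estimate the global gradient $g$ at the server's point $x$. One client $i$, the *leader*, then takes local steps on

$$h(y)=\eta\langle g,y-x\rangle+D_{\phi_i}(y,x). \tag{3}$$

A leader keeps its role for about $8/\mu$ stages.

---

**Algorithm 1** LeaderSGD

**parameters:** $T$ rounds, $R$ stages, starting point $x_0$, and

$$\eta=\frac\mu2,\qquad p=\frac\mu8,\qquad K=\Big\lceil36\kappa\ln\frac{128\kappa}{\mu}\Big\rceil,$$

$$\gamma_k=\min\Big\{\frac{(1+\frac1{32\kappa})^k}{256\kappa L},\frac1{2L}\Big\},\qquad n_r=K+\Big\lfloor\frac{pT}4\Big(1-\frac p2\Big)^{R-r}\Big\rfloor.$$

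Draw $i_0$ uniformly from $[N]$. **For** $r=1,\dots,R$:

1. **ServerUpdate.** With probability $p$, draw $i_r$ uniformly from $[N]$. Otherwise set $i_r=i_{r-1}$. Send $x_{r-1}$ to all clients.
2. **ClientUpdate.** Each client uploads the mean of $n_r$ fresh stochastic gradients at $x_{r-1}$. The server sends the average $g$ of these vectors to client $i=i_r$.
3. **LeaderUpdate.** Set $y_0=x_{r-1}$ and $v_0=\eta g$. For $k=0,\dots,K-1$, draw a fresh sample $\theta_k$ and set
$$y_{k+1}=y_k-\gamma_kv_k,$$
$$v_{k+1}=v_k+\nabla F^{(i)}(y_{k+1},\theta_k)-\nabla F^{(i)}(y_k,\theta_k)+\lambda(y_{k+1}-y_k).$$
Upload $x_r=y_K$.

**return** $\hat x=\sum_{r=1}^Rw_rx_r\big/\sum_{r=1}^Rw_r$, where $w_r=(1-p)^{R-r}$.

---

A stage has four transfers, and we reserve $\Delta$ rounds for each. Stage $r$ therefore takes $4\Delta+n_r+2K$ rounds. The iterates do not depend on when a client communicates within a window, so even an adaptive adversary may choose the pattern.

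### 2.1. Convergence Analysis

We make three assumptions. Proofs are in Appendix B.

i. **Smooth convex losses:** Every $F^{(i)}(\cdot,\theta)$ is convex and $L$-smooth, and $f$ is $\lambda$-strongly convex.

ii. **Variance at the optimum:** $\operatorname{avg}_i\mathbb E\|\nabla F^{(i)}(x^\star,\theta)-\nabla f^{(i)}(x^\star)\|^2\le\sigma^2$. Under (2), this refers to the mixed distributions $\mathcal D_i$.

iii. **Mixing:** The objectives have mixing rate $\mu$.

The main estimate measures progress in the leader's own geometry. The slow growth of $\gamma_k$ is what makes $\tilde O(\kappa)$ local samples sufficient for it, in any dimension.

**Proposition 2.1 (One Stage).** *Suppose a stage starts at $x$ with leader $i$ and batch size $n\ge K$. Its output $y$ satisfies*

$$\mathbb E\big[D_{\phi_i}(x^\star,y)+2\eta\mathcal E(y)\big]\le D_{\phi_i}(x^\star,x)+\eta\mathcal E(x)-\frac\eta2\Psi(x)+\frac{10\eta^2\sigma^2}{\lambda Nn}.$$

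For a fixed leader this contracts slowly, because $D_{\phi_i}(x^\star,x)$ can be of order $N\Psi(x)$. On average over leaders, however,

$$\operatorname{avg}_iD_{\phi_i}(x^\star,x)=\Psi(x)+\tfrac\lambda2\|x-x^\star\|^2\le2\Psi(x). \tag{4}$$

Redrawing the leader with probability $p$ thus removes a fraction $p$ of the potential and adds at most $2p\Psi(x)$. The negative term in Proposition 2.1 pays for this.

**Theorem 2.2.** *Suppose Assumptions i–iii hold, and let $R$ be an integer with $8/\mu\le R\le T/(8\Delta+6K)$. Under every communication pattern with gap $\Delta$, LeaderSGD ends within $T$ rounds, each client uploads at most $2R$ vectors, and*

$$\mathbb Ef(\hat x)-f(x^\star)\le2G_0\,e^{-\mu R/8}+\frac{1280\,\sigma^2}{\lambda NT}.$$

Taking $R=\lceil8\Lambda/\mu\rceil\le9\Lambda/\mu$ gives the allowed gap.

**Corollary 2.3.** *Let $\sigma>0$ and $\Lambda=\ln(e+\lambda NTG_0/\sigma^2)$. If $\Delta+K\le\mu T/(72\Lambda)$, then $\mathbb Ef(\hat x)-f(x^\star)=O(\sigma^2/(\lambda NT))$.*

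Each client now communicates $O(\Lambda/\mu)$ times. The corresponding guarantee of Avdyukhin & Kasiviswanathan (2021, Corollary 2.3) uses order $\sqrt{NT}$ communications.

Since the number of stages does not depend on $\kappa$, strong convexity is not essential.

**Corollary 2.4.** *Let the $f^{(i)}$ be convex and $L$-smooth with mixing rate $\mu$, and let their gradients be exact. Suppose $f$ has a minimizer within distance $r_0$ of $x_0$. For $\varepsilon\le Lr_0^2$, expected error $\varepsilon$ is reached in $\lceil(8/\mu)\ln(8Lr_0^2/\varepsilon)\rceil$ stages.*

Without mixing, the lower bound of Arjevani & Shamir (2015) for their class of algorithms is $\Omega(\sqrt{Lr_0^2/\varepsilon})$.

## 3. A Matching Lower Bound

An *$(R,B)$-protocol* has $R$ exchanges. In each one, every client sends a $B$-bit string to the server, which holds no data and may reply with anything. Each client knows its own objective and distribution exactly. Computation and shared randomness are unlimited. At the end, the server outputs $\hat x$.

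This covers every algorithm with $B$-bit messages on the pattern where clients communicate at multiples of $\Delta$, with $R=\lfloor T/\Delta\rfloor$.

**Theorem 3.1.** *There are absolute constants $c,C,L_0>0$ with the following property. Let $N\ge2$, $R,B\ge1$, $0<\mu\le\rho\le1/4$, and*

$$d\ge C(R+1/\rho)^2\rho^{-16}\log^4(2NRB).$$

*For every $(R,B)$-protocol there is an instance on $\mathbb R^d$ with mixing rate $\mu$ and $G_0>0$ such that*

$$\mathbb Ef(\hat x)-f(x^\star)\ge c\,G_0\,e^{-20\rho R}.$$

*The instance can be chosen in either of two ways.*

*(a) It has the form (2), with a common smooth and strongly convex loss on a finite data set.*

*(b) It satisfies Assumptions i–iii with $\sigma=0$, for any prescribed $L,\lambda$ with $\kappa\ge L_0/\rho^2$.*

Part (a) with $\rho=\mu$ shows that no guarantee independent of $\kappa$ improves on Theorem 2.2, even for literally mixed data. Part (b) with $\rho=\max\{\mu,\sqrt{L_0/\kappa}\}$ gives the joint dependence. Together with Theorem 2.2 and Nesterov's method (Appendix A), it yields the following.

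**Corollary 3.2.** *Let $N\ge2$, $\mu\le1/4$, $\kappa\ge16L_0$ and $\varepsilon\le c^2$. In high dimension, with unlimited local computation, the number of exchanges necessary and sufficient for expected error $\varepsilon G_0$ under Assumptions i–iii is*

$$\Theta\big(\min\{\sqrt\kappa,1/\mu\}\log(1/\varepsilon)\big).$$

The rescaling $f\mapsto t^2f(\cdot/t)$ sets $G_0$ freely and preserves $L$, $\lambda$ and $\mu$. Hence, when $\Lambda$ is large, error $O(\sigma^2/(\lambda NT))$ forces $\Delta=O(\max\{\mu,\kappa^{-1/2}\}T/\Lambda)$. So the gap in Corollary 2.3 is optimal for $\kappa^{-1/2}\le\mu\le1/4$.

**Message Length.** The upper bounds send real vectors. For fixed samples and leaders, and in units where $L=1$, each algorithm composes $O(RK)$ maps with absolute Lipschitz constants. It therefore suffices to send $O(RK)$ bits per coordinate, plus the usual logarithm of dimension and scale over accuracy. Theorem 3.1 covers such messages, since the dimension it needs is polylogarithmic in $B$.

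**Quadratics Are Easier.** Suppose the objectives are quadratic, with Hessians $A_i\succeq\mu A$ and $A=\operatorname{avg}_iA_i$. Matrix inversion is convex and reverses order, so $A^{-1}\preceq\operatorname{avg}_iA_i^{-1}\preceq A^{-1}/\mu$. Chebyshev iteration with this preconditioner, which is that of Shamir et al. (2014), needs only $O(\mu^{-1/2}\log(1/\varepsilon))$ exchanges.

**Idea of the Construction.** The minimizer encodes a path in a tree whose levels belong alternately to two groups of clients. Mixing forces each group to hold a copy of the other's terms, which would ordinarily reveal the path. We encode each pointer as a string of signs and give every client a small weight on *both* signs. The gradients of our terms saturate, so the wrong signs drain only an $O(\rho)$ fraction of the force at each level. The minimizer then decays by a factor $1-O(\rho)$ per level, while an exchange reveals only a constant number of levels. The proof is in Appendix C.

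## 4. Concluding Remarks

A little mixing makes every client's curvature dominate a fraction of the global curvature. This one-sided property is enough to remove the condition number from the communication cost, and we have determined its value up to constants.

Our results concern what is achievable, and they do not show that plain local SGD achieves it. They also rely on convex losses. Finally, the joint bound in $\kappa$ and $\mu$ is for the class in Definition 1. The instances of the literal form (2) have very large per-sample smoothness. It remains open whether literally mixed samples with moderate smoothness allow fewer exchanges.

# Appendix

## A. Missing Preliminaries

The following facts are in Nesterov (2004, Sections 2.1–2.2). If $\phi$ is convex and $L$-smooth, then

$$\|\nabla\phi(y)-\nabla\phi(x)\|^2\le\min\big\{2LD_\phi(y,x),\ L\langle\nabla\phi(y)-\nabla\phi(x),y-x\rangle\big\}.$$

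If $\phi$ is $\lambda$-strongly convex, then $D_\phi(y,x)\ge\frac\lambda2\|y-x\|^2$. After $R$ gradient evaluations, Nesterov's method has error at most

$$(1-\kappa^{-1/2})^R\big(\mathcal E(x_0)+\tfrac\lambda2\|x_0-x^\star\|^2\big)\le(1-\kappa^{-1/2})^RG_0.$$

Expanding the definition of $D_\phi$ gives the three-point identity

$$D_\phi(u,y)=D_\phi(u,x)-D_\phi(y,x)+\langle\nabla\phi(y)-\nabla\phi(x),y-u\rangle. \tag{5}$$

**Lemma A.1.** *Let $v_\alpha$ be finitely many unit vectors with pairwise inner products at most $\delta$ in absolute value, and let $t_\alpha\in[0,1]$. Then*

$$\sum_\alpha t_\alpha\langle v_\alpha,y\rangle^2\le\Big(1+\delta\sum_\alpha t_\alpha\Big)\|y\|^2.$$

*If $\|y\|\le4$ and $\delta\le\vartheta^2/32$, then at most $32/\vartheta^2$ of the vectors satisfy $|\langle v_\alpha,y\rangle|\ge\vartheta$.*

*Proof.* The Gram matrix of the vectors $\sqrt{t_\alpha}v_\alpha$ has diagonal entries at most $1$. Its off-diagonal part has Frobenius norm at most $\delta\sum_\alpha t_\alpha$. This proves the inequality. If $n$ vectors meet the threshold, it gives $n\vartheta^2\le16(1+\delta n)\le16+n\vartheta^2/2$. ∎

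## B. Missing Details from Section 2.1

**Proof of Proposition 2.1.** Write $\phi=\phi_i$, $y=y_K$ and $\xi=g-\nabla f(x)$. Until Step 5, all expectations are conditional on $g$.

*Step 1: the directions decay.* Let $\omega_k=v_{k+1}-v_k$. This is the change, along the step $-\gamma_kv_k$, in the gradient of a $\lambda$-strongly convex and $2L$-smooth function. Hence

$$-\langle\omega_k,v_k\rangle\ge\max\Big\{\lambda\gamma_k\|v_k\|^2,\ \frac{\|\omega_k\|^2}{2L\gamma_k}\Big\}.$$

Since $2L\gamma_k\le1$, we have $\|\omega_k\|^2\le-\langle\omega_k,v_k\rangle$. Therefore

$$\|v_k\|^2-\|v_{k+1}\|^2=-2\langle\omega_k,v_k\rangle-\|\omega_k\|^2\ge\max\Big\{\lambda\gamma_k\|v_k\|^2,\ \frac{\|\omega_k\|^2}{2L\gamma_k}\Big\}. \tag{6}$$

We have $\gamma_k=1/(2L)$ for all $k\ge33\kappa\ln(128\kappa)$. So at least $2\kappa\ln(128\kappa/\mu)$ steps have this size, and (6) gives

$$\|v_K\|^2\le\frac{\mu}{128\kappa}\|v_0\|^2=\frac\eta{64\kappa}\|v_0\|^2. \tag{7}$$

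*Step 2: local descent pays for local noise.* With $h$ from (3), put $M_k=\nabla h(y_k)-v_k$. The point $y_{k+1}$ is determined before $\theta_k$ is drawn, so $(M_k)$ is a martingale with $M_0=0$. Define

$$A=-\mathbb Eh(y),\quad \bar D=\mathbb ED_\phi(y,x),\quad Z=\mathbb E\langle M_K,y-x\rangle,\quad S=\mathbb E\sum_{k<K}\gamma_k\|v_k\|^2.$$

We use (6), summation by parts, and $\gamma_k-\gamma_{k-1}\le\gamma_k/(32\kappa)$ to get

$$\mathbb E\|M_K\|^2\le\sum_{k<K}\mathbb E\|\omega_k\|^2\le2L\Big(\gamma_0\|v_0\|^2+\frac S{32\kappa}\Big)=\frac{\|v_0\|^2}{128\kappa}+\frac{\lambda S}{16}. \tag{8}$$

Since $h$ is $2L$-smooth and $L\gamma_k\le1/2$,

$$h(y_{k+1})\le h(y_k)-\frac{\gamma_k}2\|v_k\|^2+\langle M_k,y_{k+1}-y_k\rangle.$$

By the martingale property, replacing $M_k$ with $M_K$ does not change the expectation of the last term. Summing and using $h(y_0)=0$ gives $S\le2(A+Z)$. By Young's inequality and (8),

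$$Z\le\frac\lambda{16}\mathbb E\|y-x\|^2+\frac4\lambda\mathbb E\|M_K\|^2\le\frac{\bar D}8+\frac{\|v_0\|^2}{32L}+\frac{A+Z}2.$$

Thus

$$Z\le A+\frac{\bar D}4+\frac{\|v_0\|^2}{16L}. \tag{9}$$

*Step 3: mixing turns local descent into global descent.* By definition,

$$-h(y)=\eta\big(\mathcal E(x)-\mathcal E(y)\big)+\eta D_f(y,x)-\eta\langle\xi,y-x\rangle-D_\phi(y,x).$$

Since $\phi-\mu f$ is convex, $\eta D_f(y,x)\le\frac12D_\phi(y,x)$. Young's inequality gives $-\eta\langle\xi,y-x\rangle\le\frac14D_\phi(y,x)+2\eta^2\|\xi\|^2/\lambda$. Hence

$$A+\frac{\bar D}4\le\eta\big(\mathcal E(x)-\mathbb E\mathcal E(y)\big)+\frac{2\eta^2\|\xi\|^2}\lambda. \tag{10}$$

*Step 4: the potential.* Substitute $\nabla\phi(y)-\nabla\phi(x)=v_K+M_K-\eta g$ into (5) with $u=x^\star$. As $\mathbb EM_K=0$,

$$\mathbb ED_\phi(x^\star,y)=D_\phi(x^\star,x)-\eta\langle g,x-x^\star\rangle+A+Z+\mathbb E\langle v_K,y-x^\star\rangle.$$

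Write $y-x^\star=(y-x)+(x-x^\star)$. Young's inequality and (7) give

$$\mathbb E\langle v_K,y-x^\star\rangle\le\frac{\bar D}4+\frac\eta4\Psi(x)+\Big(\frac2\lambda+\frac2{\eta\lambda}\Big)\mathbb E\|v_K\|^2\le\frac{\bar D}4+\frac\eta4\Psi(x)+\frac{\|v_0\|^2}{16L}.$$

After applying (9), the terms in $A$ and $\bar D$ total $2(A+\bar D/4)$. By (10),

$$\mathbb E\big[D_\phi(x^\star,y)+2\eta\mathcal E(y)\big]\le D_\phi(x^\star,x)-\eta\langle g,x-x^\star\rangle+2\eta\mathcal E(x)+\frac\eta4\Psi(x)+\frac{4\eta^2\|\xi\|^2}\lambda+\frac{\eta^2\|g\|^2}{8L}. \tag{11}$$

*Step 5: averaging over $g$.* We have

$$\mathbb E\langle g,x-x^\star\rangle=\mathcal E(x)+\Psi(x),\qquad \mathbb E\|g\|^2\le2L\Psi(x)+\mathbb E\|\xi\|^2.$$

For each client $j$, $\mathbb E\|\nabla F^{(j)}(x,\theta)-\nabla F^{(j)}(x^\star,\theta)\|^2\le2LD_{f^{(j)}}(x^\star,x)$. Independence of the samples then gives

$$\mathbb E\|\xi\|^2\le\frac{2\sigma^2+4L\Psi(x)}{Nn}.$$

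Since $\eta\le1/2$ and $n\ge80\kappa$, the last two terms of (11) have expectation at most

$$\frac\eta8\Psi(x)+\frac{5\eta^2}\lambda\mathbb E\|\xi\|^2\le\frac\eta4\Psi(x)+\frac{10\eta^2\sigma^2}{\lambda Nn}.$$

Substituting into (11) proves the proposition. ∎

**Proof of Theorem 2.2.** The stages take at most $R(4\Delta+3K)+T/2\le T$ rounds.

Let $V_r=\mathbb ED_{\phi_{i_r}}(x^\star,x_r)$ and $\mathcal E_r=\mathbb E\mathcal E(x_r)$. The redraw of the leader is independent of the past, so (4) gives

$$\mathbb ED_{\phi_{i_r}}(x^\star,x_{r-1})\le(1-p)V_{r-1}+2p\,\mathbb E\Psi(x_{r-1}).$$

Since $\eta=4p$, Proposition 2.1 yields

$$V_r+8p\mathcal E_r\le(1-p)V_{r-1}+4p\mathcal E_{r-1}+\frac{160p^2\sigma^2}{\lambda Nn_r}.$$

Put $W_r=V_r+6p\mathcal E_r\ge0$. Then $W_0\le2G_0$ by (4). As $4\le6(1-p)$,

$$W_r+2p\mathcal E_r\le(1-p)W_{r-1}+\frac{160p^2\sigma^2}{\lambda Nn_r}.$$

Multiply by $w_r$ and sum over $r$. From $1-p\le(1-p/2)^2$ we get

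$$\sum_r\frac{w_r}{n_r}\le\frac4{pT}\sum_r\Big(1-\frac p2\Big)^{R-r}\le\frac8{p^2T}.$$

Therefore

$$2p\sum_rw_r\mathcal E_r\le2(1-p)^RG_0+\frac{1280\sigma^2}{\lambda NT}.$$

Finally, $2p\sum_rw_r=2(1-(1-p)^R)\ge1$ because $pR\ge1$. Jensen's inequality completes the proof. ∎

**Proof of Corollary 2.4.** Add $\frac\lambda2\|x-x_0\|^2$ to every objective, with $\lambda=\varepsilon/r_0^2$. This preserves the mixing rate. The new objectives are $2L$-smooth and their average has its minimizer within $r_0$ of $x_0$, so $G_0\le2Lr_0^2$. Theorem 2.2 gives error $\varepsilon/2$, and the regularizer contributes at most $\varepsilon/2$. ∎

## C. Missing Details from Section 3

Set

$$b=16R^2NB,\qquad J=2R+\lceil1/\rho\rceil,\qquad q=\frac1{1+5\rho},\qquad\delta=\frac{\rho^2}{256}.$$

The nodes of the $b$-ary tree of depth $J$ are strings over $[b]$. Each internal node $u$ has an independent uniform pointer $\pi(u)\in[b]$. The pointers define the path $u_0=\emptyset$, $u_{j+1}=u_j\pi(u_j)$.

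### C.1. Following the pointers is slow

The next lemma is standard round elimination. We include a proof for completeness.

**Lemma C.1.** *Alice holds the pointers $X$ at even depths, and Bob holds the pointers $Y$ at odd depths. In each of $R$ exchanges they simultaneously announce strings of fixed lengths $B_1$ and $B_2$. For $j\ge2R+1$, a referee who sees the announcements guesses $u_j$ with probability at most $1/b+R\sqrt{(B_1+B_2)/b}$.*

*Proof.* We induct on $R$, for fixed $b$ and trees of every depth. The case $R=0$ is immediate.

For $R\ge1$, fix the protocol's randomness. Let $M_1,M_2$ be the first messages, write $u_2=c_1c_2$, and put $W=(M_1,M_2,c_1,c_2)$. Let $X_u,Y_u$ be the players' pointers in the subtree rooted at $u$, and set $X'=X_{u_2}$ and $Y'=Y_{u_2}$.

Fixing $W$ constrains $X$ through $(M_1,\pi(\emptyset))$ and, separately, $Y$ through $(M_2,\pi(c_1))$. So $X$ and $Y$ are independent given $W$. The mean relative entropy of the conditional law of $X'$ from the uniform law is

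$$\operatorname{avg}_{c_1,c_2}I\big(X_{c_1c_2};M_1\mid\pi(\emptyset)=c_1\big)\le B_1/b.$$

For $Y'$ it is

$$\operatorname{avg}_{c_1}I\big(Y_{c_1\pi(c_1)};M_2\mid\pi(c_1)\big)\le\operatorname{avg}_{c_1}I(Y_{c_1};M_2)\le B_2/b.$$

Both bounds hold because the information a message carries about each of $b$ independent variables sums to at most its length. By Pinsker's inequality, the law of $(W,X',Y')$ is within total variation $\sqrt{(B_1+B_2)/b}$ of the law in which $(X',Y')$ is uniform and independent of $W$.

Now give the players a uniform input $(X',Y')$ on a tree with two fewer levels. They draw $W$ publicly. Alice privately draws $X$ given $(W,X')$, and Bob draws $Y$ given $(W,Y')$, choosing arbitrarily if the conditioning event is null. They run the remaining $R-1$ exchanges, and the referee deletes the first two letters of its guess.

Under the true law of $(W,X',Y')$, conditional independence makes this an exact simulation. So the success probability drops by at most $\sqrt{(B_1+B_2)/b}$. Since $j-2\ge2(R-1)+1$, the induction hypothesis applies. ∎

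### C.2. The hard objectives

**Vectors.** Random signs, Hoeffding's inequality and a union bound give the following two families.

- Words $\beta_1,\dots,\beta_b\in\{\pm1\}^s$ with $|\langle\beta_c,\beta_{c'}\rangle|\le\delta s$ for $c\ne c'$, where $s=O(\delta^{-2}\log b)$.
- Unit vectors $e_{u,l}\in\mathbb R^m$, for internal nodes $u$ and $l\in[s]$. Vectors with different $l$ lie in orthogonal subspaces, and $|\langle e_{u,l},e_{u',l}\rangle|\le\delta/s$ for $u\ne u'$. Here $m=O(s^3\delta^{-2}J\log b)$.

Let $a_\emptyset$ be any unit vector, and let $a_{uc}=s^{-1/2}\sum_l\beta_c(l)e_{u,l}$. These are unit vectors. For distinct nodes $u,u'$ of equal depth,

$$|\langle a_u,a_{u'}\rangle|\le\delta,\qquad \sqrt s\,|\langle e_{u',l},a_{uc}\rangle|\le\delta,\qquad \sqrt s\,\langle e_{u,l},a_{uc}\rangle=\beta_c(l), \tag{12}$$

where the last two relations concern internal nodes.

The variable is $x=(x_{[0]},\dots,x_{[J]})$, with blocks in $\mathbb R^m$, and the starting point is $0$. The dimension is $O(J^2\rho^{-16}\log^4b)$. Any extra coordinates receive only the term $\frac{\rho^2}2\|\cdot\|^2$.

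**Functions.** Fix a $C^2$ function $\psi$ with $\psi=0$ on $(-\infty,0]$, $0\le\psi''\le2$, and $\psi'=\rho$ on $[\rho,\infty)$. For weights $w(u,l,\tau)\in[0,4]$ and $0\le j<J$, let

$$H_j^w(z,z')=\frac1s\sum_{|u|=j}\sum_{l=1}^s\sum_{\tau=\pm1}w(u,l,\tau)\,\psi\big(\langle a_u,z\rangle-\tau\sqrt s\langle e_{u,l},z'\rangle-\rho\big).$$

Split the clients into groups of sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$. The first group owns the nodes of even depth, and the second owns the rest. If the group of client $i$ has size $N_i$, set

$$w^{(i)}(u,l,\tau)=2\rho+\frac N{N_i}\mathbf 1\big[\text{the group of $i$ owns $u$, and }\tau=\beta_{\pi(u)}(l)\big].$$

These weights depend only on the pointers owned by the client's group. Their average over clients is $\bar w=2\rho+\mathbf 1[\tau=\beta_{\pi(u)}(l)]$. Since $\mu\le\rho\le1/4$ and $N/N_i\le3$,

$$\mu\bar w\le2\rho\le w^{(i)}\le4. \tag{13}$$

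Define

$$f^{(i)}(x)=Q(x)+\sum_{j<J}q^{2j}H_j^{w^{(i)}}\big(q^{-j}x_{[j]},q^{-j}x_{[j+1]}\big), \tag{14}$$

$$Q(x)=\frac{\rho^2}2\sum_{j<J}\|x_{[j]}\|^2+\frac\rho{2q}\|x_{[J]}\|^2-\frac\rho q\langle a_\emptyset,x_{[0]}\rangle.$$

Each $f^{(i)}$ is $\rho^2$-strongly convex.

**Lemma C.2.** *The minimizer of $f$ is given by $x^\star_{[j]}=q^ja_{u_j}$, and $G_0=\rho/q$.*

*Proof.* At this point, $H_j^{\bar w}$ is evaluated at $(a_{u_j},qa_{u_{j+1}})$. By (12), the arguments of $\psi$ with $u\ne u_j$ are at most $2\delta-\rho<0$. Those with $u=u_j$ are at least $1-q-\rho\ge\rho$, so $\psi'=\rho$ there. Hence

$$\nabla H_j^{\bar w}=\big(\rho(1+4\rho)a_{u_j},\ -\rho\,a_{u_{j+1}}\big).$$

For $j<J$, block $j$ of $\nabla f$ is therefore

$$q^j\big(\rho(1+4\rho)+\rho^2-\rho/q\big)a_{u_j}=0.$$

When $j=0$, the term $-\rho/q$ comes from $Q$. Block $J$ is $(\rho q^{J-1}-\rho q^{J-1})a_{u_J}=0$. Finally, $\nabla f(0)=\nabla Q(0)$, which gives $G_0=\rho/q$. ∎

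**Lemma C.3.** *For all weights in $[0,4]$, we have $0\preceq\nabla^2H_j^w\preceq32I$ on the ball $\|(z,z')\|\le4$.*

*Proof.* Call a pair $(u,l)$ *active* if one of its two arguments is positive. This requires $|\langle a_u,z\rangle|\ge\rho/2$ or $|\langle e_{u,l},z'\rangle|\ge\rho/(2\sqrt s)$. By Lemma A.1, the first condition holds for at most $128/\rho^2$ nodes, and the second for at most $128s/\rho^2$ pairs. So at most $s/\delta$ pairs are active.

Let $t_u$ be the fraction of indices $l$ for which $(u,l)$ is active. Then $\sum_ut_u\le1/\delta$. Since $w\psi''\le8$, the Hessian form in direction $(y,y')$ is at most

$$\frac8s\sum_{\text{active}}\sum_{\tau=\pm1}\big(\langle a_u,y\rangle-\tau\sqrt s\langle e_{u,l},y'\rangle\big)^2=16\sum_ut_u\langle a_u,y\rangle^2+16\sum_{\text{active}}\langle e_{u,l},y'\rangle^2.$$

Lemma A.1 bounds this by $32(\|y\|^2+\|y'\|^2)$. ∎

### C.3. Proof of Theorem 3.1

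**The instance for (a).** Take as data points the $M$ triples $(u,l,\tau)$ and one dummy point. The loss of a triple is $Q$ plus $8M$ times its unweighted summand in (14). The loss of the dummy point is $Q$. These losses are smooth and strongly convex, and they do not depend on $\pi$.

Let $\mathcal D_i$ give each triple probability $w^{(i)}/(8M)$. The dummy point receives the remaining mass, which is at least $1/2$. The risk of client $i$ is then (14). By (13), $\mathcal D_i\ge\mu\mathcal D$, which is (2).

**The instance for (b).** Fix a radial $C^2$ cutoff $\chi$ that equals $1$ on the ball of radius $3$ and $0$ outside the ball of radius $4$. Both $H_j^w$ and its gradient vanish at $0$. So Lemma C.3 gives $\|\nabla^2(\chi H_j^w)\|\le C_0$ everywhere, for an absolute constant $C_0$.

Let $P(\zeta)=3C_0(\|\zeta\|-2)_+^2$. This function is convex and $6C_0$-smooth, and $\nabla^2P\succeq2C_0I$ when $\|\zeta\|\ge3$. For $t\ge1/2$, the function $\chi H_j^w+tP$ is convex on the ball of radius $3$, and its Hessian is positive semidefinite wherever $\|\zeta\|>2$. It is therefore convex everywhere.

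Replace each $H_j^w$ in (14) by $\chi H_j^w+P$. The new objectives have four properties.

- They are $\rho^2$-strongly convex.
- They are $L_0$-smooth with $L_0=14C_0+1$, because each block occurs in at most two summands and $Q$ is $1$-smooth.
- They have mixing rate $\mu$. Indeed, $f^{(i)}-\mu f$ has the same form, with weights $w^{(i)}-\mu\bar w\in[0,4]$ and with coefficient $1-\mu\ge1/2$ on $P$ and $Q$.
- Lemma C.2 still holds. It evaluates $H_j^w$ only at points of norm less than $2$, where nothing has changed.

Multiply the objectives by $L/L_0$ and take $F^{(i)}=f^{(i)}$. Since $L\rho^2/L_0\ge\lambda$, Assumptions i–iii hold with $\sigma=0$. This scaling does not affect the relative error, so we omit it below.

**The error bound.** In either instance, Alice and Bob can simulate the two groups by announcing the clients' messages. The server's replies and output depend only on these announcements and the shared randomness.

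For $2R+1\le j\le J$, let the referee guess the node $u$ of depth $j$ for which $q^ja_u$ is closest to $\hat x_{[j]}$. By Lemma C.1, this guess is correct with probability at most $1/b+R\sqrt{NB/b}\le1/2$. By (12), distinct candidates are at least $q^j$ apart. So a wrong guess implies $\|\hat x_{[j]}-x^\star_{[j]}\|\ge q^j/2$. Strong convexity now gives

$$\mathbb E\big[f(\hat x)-f(x^\star)\big]\ge\frac{\rho^2}2\sum_{j=2R+1}^J\frac{q^{2j}}8\ge\frac\rho{16}e^{-10\rho J}\ge\frac{e^{-13}}{36}\,G_0\,e^{-20\rho R}.$$

The last step uses $\rho\lceil1/\rho\rceil\le5/4$ and $G_0\le9\rho/4$. The expectation includes the random pointers, so some fixed choice of pointers satisfies the same bound. ∎
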